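# Best Possible Discrimination Rates of the MMD and Kolmogorov–Smirnov Tests under a Finite Fano Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem, posed by Li et al., of matching a test sequence of length $n$ to one of $2^{nD}$ equally likely hypotheses. Here each hypothesis is a single unknown distribution with one training sequence. Fano's inequality bounds the rate $D$ by $F$, the limiting average Kullback–Leibler divergence between two hypotheses. For finite $F$, we determine how close minimum-distance tests can come to this bound. When all sequences have equal length, the maximum mean discrepancy (MMD) test cannot exceed rate $F/2$, for any distributions and any kernel chosen independently of the data. One fixed kernel on the real line attains $F/2$ on specially constructed distributions. If the training sequences are $c$ times as long as the test sequence, with $c\ge1$ rational, the best fraction is exactly $c/(1+c)$. The Kolmogorov–Smirnov (KS) test achieves no positive rate when $F$ is finite. Finally, we construct distributions on which another test achieves every rate below $F$, so Fano's bound itself is sharp.

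## I. Introduction

A coding theorem says what the best receiver can do. Receivers used in practice often minimize a convenient distance, and information theory also asks how much rate this choice gives up. The same question arises in nonparametric statistics, where likelihoods are unavailable and distances between samples take their place.

Li, Wang, Bucci, Liang, Chen and Varshney [1] introduced a setting in which the question can be made precise. There are $M=2^{nD}$ hypotheses, known only through training sequences, and a test sequence of length $n$ must be assigned to its source. The largest rate $D$ that allows vanishing error is the *discrimination capacity*. They obtained lower bounds on it from the MMD and KS tests, and an upper bound $F$ from Fano's inequality. Their numerical comparison showed a wide gap between the two sides.

Such a gap could come from the analysis of the tests, the choice of kernel, the form of the tests, or the upper bound. In this paper we compute the largest rate that each test can have among problems with a given finite $F$. We take one distribution per hypothesis and a uniform prior, as the formula for $F$ does. The answer shows a loss due to the form of the tests, which no sharper analysis and no other kernel can remove.

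### A. Main Contributions

Let $F$ be finite, and let the ratio $c$ of training length to test length be rational.

- We prove that the MMD test cannot exceed rate $cF/(1+c)$. The kernel may depend on $n$ and on the true distributions, but not on the data. It need not be bounded or positive definite.
- For $c\ge1$, we construct distributions on which the MMD test attains $cF/(1+c)$. The kernel is fixed, bounded, continuous, translation invariant and characteristic.
- We prove that the KS test has rate zero.
- For $c\ge1$, we construct distributions whose discrimination capacity equals $F$. With equal lengths, every kernel loses at least half of the capacity on this example.

### B. Related Work

**Testing with training sequences:** Gutman [2] studied a fixed number of hypotheses on a finite alphabet. The closest work to ours is [1], whose achievable rates are expressed through the minimum separation between hypotheses. Zhu and Zhou [3] extended its MMD analysis to sequential tests and refined it for unequal lengths. These are achievability results, and they place no upper limit on the rate of the MMD or KS test. Growing numbers of hypotheses also appear in the classification capacity of Gaussian subspaces [4] and in the matching of sequences to known distributions [5].

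**Optimality of kernel tests:** The MMD statistic is due to Gretton et al. [6]. Zhu, Chen, Chen and Yang [7] showed that it attains the optimal type-II error exponent in two-sample testing with two fixed distributions. Gerber et al. [8] proved upper and lower sample complexity bounds for kernel tests between two hypotheses specified by samples. Our converse shows that, with exponentially many hypotheses, minimizing the MMD can be strictly suboptimal for all kernels at once.

**Mismatched decoding and coding:** Upper bounds on the capacity of a discrete memoryless channel under a prescribed additive metric were proved in [9], [10] by means of auxiliary channels. We also argue through an auxiliary random sequence, but our score is quadratic and our alphabet is unrestricted. Our sequence adapts the tangent sequences of decoupling theory [11]. The first example uses the symmetric-matrix identity behind Blom's key distribution scheme [12]. The second uses Reed–Solomon evaluations mixed with random points, as in the fuzzy vault [13].

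## II. Problem Formulation

We first define the model and the tests. We then recall Fano's bound and explain informally where the factor $1/2$ comes from. All logarithms have base 2.

### A. Nonparametric Hypothesis Testing

A *problem* specifies, for every large $M$, distributions $p_1,\dots,p_M$ on $\mathbb R$, which may depend on $M$. Fix a rational $c>0$. For a rate $D>0$, put $M=\lceil2^{nD}\rceil$ and $N=\lceil cn\rceil$.

Each $p_m$ independently generates a training sequence $\mathbf x_m$ of $N$ i.i.d. samples. Independently of these, an index $h$ is drawn uniformly and $p_h$ generates a test sequence $\mathbf y$ of $n$ i.i.d. samples. A test estimates $h$ from the sequences. We write $P_e$ for its error probability, and $P_{\max}$ for the largest error probability conditional on $h$. The test *achieves* $D$ if $P_e\to0$ as $n\to\infty$.

The KS test of [1] chooses $m$ to minimize the supremum distance between the empirical distribution functions of $\mathbf x_m$ and $\mathbf y$. The MMD test with kernel $k$ minimizes $\mathrm{MMD}^2(\mathbf x_m,\mathbf y)$, where
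$$
\mathrm{MMD}^2(\mathbf x,\mathbf y)=\frac{\sum_{i\ne j}k(x_i,x_j)}{N(N-1)}+\frac{\sum_{i\ne j}k(y_i,y_j)}{n(n-1)}-\frac{2\sum_{i,j}k(x_i,y_j)}{Nn}.\tag{1}
$$
Equivalently, it minimizes
$$
S(\mathbf x,\mathbf y)=\sum_{i<j}k(x_i,x_j)-\theta\sum_{i,j}k(x_i,y_j),\qquad\theta=\frac{N-1}{n}.\tag{2}
$$
Both tests break ties uniformly at random.

Let $D_{\rm KS}$ and $D_{\rm MMD}$ be the suprema of the rates these tests achieve, taken to be zero if there are none. The discrimination capacity $\bar D$ is the supremum over all tests.

### B. Preliminaries on Fano's Bound

Define
$$
F_M=\frac1{M^2}\sum_{m,m'}D_{KL}(p_m\|p_{m'}),\qquad F=\limsup_{M\to\infty}F_M.
$$
Suppose an estimator, which may know the distributions, finds $h$ from $\ell$ samples with probability $P_c$. Fano's inequality gives
$$
P_c\log M\le\ell F_M+1,\tag{3}
$$
and hence $\bar D\le F$ [1, Remark 1 and Appendix C].

The lower bounds in [1] assume that the pairwise KS distances, or the pairwise MMDs for a fixed bounded kernel, stay above a positive constant. We do not impose this assumption, because it makes the upper bound infinite. Indeed, under it Chebyshev's inequality gives $P_c\ge1/2$ with $\ell$ independent of $M$, and (3) forces $F=\infty$. Whenever Fano's bound is informative, the minimum separation therefore tends to zero, and so do the rates guaranteed in [1].

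### C. Connection to the Mismatched Decoding Problem

The training sequences form a random codebook, and (2) is a prescribed decoding metric. To limit the rate, we look for sequences that score as well as the correct codeword and are likely to occur among the wrong ones. The following discussion, for $c=1$, is only motivation.

Draw $w_i$ from the conditional law of $y_i$ given $y_1,\dots,y_{i-1}$, with $h$ averaged out. For $i<j$, the pair $(y_i,w_j)$ has the law of $(y_i,y_j)$, and $(w_i,w_j)$ has the law of $(w_i,y_j)$. Apart from the diagonal and a small difference in normalization, the terms of $\mathrm{MMD}^2(\mathbf w,\mathbf y)$ thus cancel in expectation for every kernel, just as they do for $\mathbf x_h$.

By the chain rule, the expected divergence of the law of $\mathbf w$ given $\mathbf y$ from the training law of a random hypothesis is $nF_M-I(h;\mathbf y)$. This is the lautum information of [14]. Reliable testing requires $I(h;\mathbf y)\approx nD$, which leaves about $n(F-D)$. Some wrong training sequence should therefore resemble $\mathbf w$ once $D>F-D$.

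A proof has to do more, since equal expected scores do not imply errors, and neither the scores nor the log-likelihoods need concentrate.

## III. Main Results

### A. MMD-Based Test

Our first result limits all kernels simultaneously.

**Theorem 1.** *Suppose $F<\infty$ and $c>0$ is rational. Apply the MMD test with any symmetric, measurable, real-valued kernel, which may depend on $n$ and on $p_1,\dots,p_M$ but not on the data. If $D>cF/(1+c)$, then $\limsup_nP_e>0$. Thus,*
$$
D_{\rm MMD}\le\frac{c}{1+c}\,F.
$$

*Proof.* See Appendix A. ∎

The proof applies on any measurable sample space. The next result shows that the constant cannot be lowered when $c\ge1$, even for well-behaved kernels.

**Theorem 2.** *There is a continuous, translation-invariant, positive definite and characteristic kernel $k^\star$ on $\mathbb R$, with $0\le k^\star\le1$, that has the following property. For every rational $c\ge1$ and every $F_0\in(0,\infty)$, there is a problem with $D_{KL}(p_m\|p_{m'})\le F_0$ for all $m,m'$ on which the MMD test with $k^\star$ satisfies $P_{\max}\to0$ whenever*
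$$
0<D<\frac{c}{1+c}\,F_0.
$$

*Proof.* See Appendix B. ∎

By Theorem 1, this problem has $F=F_0$. The distributions and $k^\star$ are designed for each other. The standard Gaussian kernel can replace $k^\star$ if the dimension of the samples may grow with $M$ (Remark 1 in Appendix B).

### B. Kolmogorov–Smirnov Test

The KS distance between two samples from the same source fluctuates on the scale of its typical value. This rules out every positive rate.

**Theorem 3.** *Suppose $F<\infty$ and $c>0$ is rational. For every $D>0$, the KS test has $\limsup_nP_e>0$. Thus, $D_{\rm KS}=0$.*

*Proof.* See Appendix C. ∎

### C. Tightness of the Upper Bound on the Discrimination Capacity

Theorems 1 and 3 do not reflect a weakness of Fano's bound.

**Theorem 4.** *For every rational $c\ge1$ and every $F_0\in(0,\infty)$, there is a problem with $D_{KL}(p_m\|p_{m'})\le F_0$ for all $m,m'$, and a test with $P_{\max}\to0$ whenever $0<D<F_0$. Thus, $\bar D=F=F_0$ for this problem.*

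*Proof.* See Appendix D. ∎

This test knows an algebraic class containing the distributions. It does not know which members occur or how they are labeled.

### D. Effect of the Training Length

The four theorems and the bound $\bar D\le F$ give the following comparison.

**Corollary 1.** *Fix a rational $c\ge1$ and $F\in(0,\infty)$. Over all problems with Fano bound $F$, the largest discrimination rates are as follows.*

| Test | Equal lengths | Length ratio $c$ |
|---|---|---|
| KS | $0$ | $0$ |
| MMD, best data-independent kernel | $F/2$ | $cF/(1+c)$ |
| Unrestricted | $F$ | $F$ |

In the best case, the MMD test thus resolves about $\frac{nN}{n+N}F$ bits, while an unrestricted test resolves about $nF$. Longer training raises the best MMD rate, but no finite ratio brings it up to $F$.

## IV. Conclusion

We found the best possible rates of the two tests of [1] relative to a finite Fano bound, for one distribution per hypothesis and rational $c\ge1$. We also showed that the bound itself is attained. For $c<1$, Theorem 1 holds but we do not know whether it is sharp. The best fraction for the Gaussian kernel in fixed dimension is also open, as is the effect of learning the kernel from the training data.

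## Appendix

### A. Proof of Theorem 1

Suppose that $D>cF/(1+c)$ and $P_e\to0$. Choose $F'>F$ with $c(F'-D)<D$. Then choose positive integers $u$, $v=cu$ and $r\ge u+v$ so large that
$$
D_0:=\frac{v+1}{u}\left[\Big(1+\frac{1+c}{r}\Big)F'-D\right]<D.
$$
We derive a contradiction along $n=rub$, $N=rvb$, with $b\to\infty$. A *block* is a string of $b$ samples. Put $K=r(u+v+1)$, so that $K\ge(r+1)u+v$, and write $[K]=\{1,\dots,K\}$.

For large $M$ we have $F_M<\infty$, so the $p_m$ are mutually absolutely continuous. Identify them with positive densities relative to their average. For a string $z$, let $p_m(z)$ be the product density and let $\bar p(z)=M^{-1}\sum_mp_m(z)$.

Given $h$, let $Z_1,Z_2,\dots$ be independent blocks from $p_h$, and write $Z_V=(Z_i)_{i\in V}$. Let $h'$ be a uniform index independent of all these. Define
$$
\Gamma(z)=\log\frac{\bar p(z)}{p_{h'}(z)},\qquad\Lambda(z)=\log\frac{p_h(z)}{p_{h'}(z)}.
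$$

We use two lemmas. The first replaces concentration of $\Gamma$ by an event that is symmetric in the blocks.

**Lemma 1.** *There is a constant $C=C(r,u,v)$ with the following property. For each $\epsilon>0$ there is $\beta>0$ such that, for all large $b$, there are numbers $g(0),\dots,g(K)$ for which the event*
$$
\mathcal G=\big\{g(|V|)\le\Gamma(Z_V)<g(|V|)+\epsilon n\ \text{ for all }V\subseteq[K]\big\}
$$
*has probability at least $\beta$, and*
$$
\sum_{l=1}^r\big[g(lu+a_l)-g(lu)\big]\le n(D_0+C\epsilon)\quad\text{for all }a_1,\dots,a_r\in\{0,\dots,v+1\}.\tag{4}
$$

*Proof.* Take as colors the integers in $[-1,KF'/\epsilon+1]$. Ramsey's theorem [15], applied once for each subset size, gives a number $K'$ with the following property. In any coloring of the subsets of $[K']$ of size at most $K$, there is a $K$-element set on whose subsets the color depends only on the size.

If $z$ has density $p$ and $q$ is another density, Markov's inequality gives
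$$
P\big(\log[p(z)/q(z)]<-t\big)\le2^{-t}.\tag{5}
$$
In particular, the negative part of $\Lambda(Z_1)$ has mean less than 2. Since $\mathbb E\Lambda(Z_1)=bF_M$,
$$
P(\Lambda(Z_1)>bF')\le\frac{bF_M+2}{bF'},
$$
which is bounded away from 1 for large $b$. The blocks are i.i.d. given $(h,h')$. By Jensen's inequality, the event
$$
\mathcal E_1=\{\Lambda(Z_i)\le bF'\text{ for all }i\le K'\}
$$
has probability bounded away from zero.

Let $\mathcal E_2$ be the event that the following hold for all $V\subseteq[K']$ and all distinct $i,j\in[K']\setminus V$:

1. $-\epsilon n\le\Gamma(Z_V)\le\Lambda(Z_V)+\epsilon n$.
2. $\Gamma(Z_{V\cup\{i,j\}})+\Gamma(Z_V)\ge\Gamma(Z_{V\cup\{i\}})+\Gamma(Z_{V\cup\{j\}})-\epsilon n$.
3. $\Gamma(Z_V)\le\Lambda(Z_V)-\log M+\epsilon n$ if $|V|\ge ru$.

We claim that $P(\mathcal E_2)\to1$. For item 1, apply (5) conditionally on $h'$ and on $h$, respectively. For item 2, apply it with $p=\bar p$ and $q=\bar p(z_V,z_i)\bar p(z_V,z_j)/\bar p(z_V)$.

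Item 3 says that the posterior probability $P(h\mid Z_V)$ is at least $2^{-\epsilon n}$. Run the MMD test on $n$ samples of $Z_V$ with fresh training sequences. Its output $\hat h$ is independent of $h$ given $Z_V$, so
$$
P\big(P(h\mid Z_V)<2^{-\epsilon n}\big)\le P_e+P\big(\hat h=h,\ P(\hat h\mid Z_V)<2^{-\epsilon n}\big)\le P_e+2^{-\epsilon n}.
$$
This proves the claim.

On $\mathcal E_1\cap\mathcal E_2$, give $V$ the color $\lfloor\Gamma(Z_V)/(\epsilon n)\rfloor$, which lies in the allowed range. The number of choices for the $K$-element set and its colors does not depend on $b$. One choice therefore occurs together with $\mathcal E_1\cap\mathcal E_2$ with probability at least some $\beta>0$. Let $g(j)$ be $\epsilon n$ times its color for size $j$. Exchangeability gives $P(\mathcal G)\ge\beta$.

Put $\Delta_j=g(j+1)-g(j)$. Items 1–3 and $\mathcal E_1$ imply
$$
g(0)=0,\qquad g(j)\ge-\epsilon n,\qquad\Delta_{j+1}\ge\Delta_j-3\epsilon n,
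$$
$$
g(j)\le jbF'-nD+\epsilon n\quad\text{for }j\ge ru.
$$
Thus the increments are nonnegative and nondecreasing up to errors $O(\epsilon n)$, with constants depending only on $r,u,v$. Up to such errors,
$$
g(lu+a_l)-g(lu)\le(v+1)\Delta_{lu+v}\le\frac{v+1}{u}\big[g((l+1)u+v)-g(lu+v)\big].
$$
The sum over $l$ telescopes. Bounding $g((r+1)u+v)$ from above and $g(u+v)$ from below gives (4). ∎

The second lemma compensates exactly for the normalization in (2). Let $\mathcal I_1,\dots,\mathcal I_r$ be disjoint index sets of size $v+1$, and let $\mathcal J_1,\dots,\mathcal J_r$ be disjoint index sets of size $u$. Subscripts such as $>l$ denote unions.

**Lemma 2.** *There is a random subset $I$ of $\bigcup_l\mathcal I_l$, always of size $rv$, whose inclusion probabilities $\pi_i=P(i\in I)$ and $\pi_{ii'}=P(i,i'\in I)$ satisfy*
$$
\sum_{i'\in\mathcal I_{>l}}\pi_{ii'}=\theta\,\pi_i\,|\mathcal J_{>l}|\qquad\text{for all }l\text{ and }i\in\mathcal I_l.\tag{6}
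$$

*Proof.* Let $\xi_1,\dots,\xi_{r-1}$ be independent Bernoulli variables, and let $\xi_0=\xi_r=0$. Choose a uniform subset of $\mathcal I_l$ of size $a_l=v+\xi_l-\xi_{l-1}$, and let $I$ be the union. Then $|I|=rv$ and $|I\cap\mathcal I_{>l}|=(r-l)v-\xi_l$. Also,
$$
\theta|\mathcal J_{>l}|=(r-l)v-\delta_l,\qquad\delta_l=(r-l)v/N\in[0,1].
$$
Hence (6) is equivalent to $\mathbb E[a_l(\delta_l-\xi_l)]=0$. This holds for $l=r$. For $l<r$, the left side is nonnegative when $P(\xi_l=1)=0$ and nonpositive when $P(\xi_l=1)=1$. Choose these probabilities successively by continuity. ∎

Fix $\epsilon$ with $D_1:=D_0+(C+r)\epsilon<D$, and take $g$, $\mathcal G$ and $\beta$ from Lemma 1. Fix an integer $L\ge2rK!/\beta$.

**Step 1: Constructing a competing sequence.** Divide $Z_1,\dots,Z_K$, in order, into groups
$$
Y^1,X^1,Y^2,X^2,\dots,Y^r,X^r,
$$
where $Y^l=(Y_j)_{j\in\mathcal J_l}$ and $X^l=(X_i)_{i\in\mathcal I_l}$. The blocks $Y_j$ form a test sequence $Y$ of length $n$. Let $Q_l$ be the law of $X^l$ given $Y^{\le l}$. Its density is $\bar p(Y^{\le l},z)/\bar p(Y^{\le l})$.

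Call a group $z=(z_i)_{i\in\mathcal I_l}$ *admissible* if, for every $V\subseteq\mathcal I_l$,
$$
\Gamma(Y^{\le l},z_V)-\Gamma(Y^{\le l})\le g(lu+|V|)-g(lu)+\epsilon n.\tag{7}
$$
On $\mathcal G$, every $X^l$ is admissible.

For blocks $z,z'$, let $A(z)$ be the sum of $k$ over unordered pairs of positions in $z$. Let $B(z,z')$ be its sum over pairs with one position in each block. We construct groups $W^l=(W_i)_{i\in\mathcal I_l}$ in order. Given the earlier groups, define
$$
\begin{aligned}
\psi_l(z)={}&\sum_{i\in\mathcal I_l}\pi_iA(z_i)+\sum_{\{i,i'\}\subseteq\mathcal I_l,\ i\ne i'}\pi_{ii'}B(z_i,z_{i'})\\
&+\sum_{i\in\mathcal I_l}\Big[\sum_{i'\in\mathcal I_{<l}}\pi_{ii'}B(z_i,W_{i'})-\theta\pi_i\sum_{j\in\mathcal J_{\le l}}B(z_i,Y_j)\Big].
\end{aligned}
$$
Let $\psi_l^*$ equal $\psi_l$ on admissible groups and $+\infty$ elsewhere. Generate $L$ independent candidates from $Q_l$, as a function of $Y^{\le l}$ and a fresh random seed $U_l$. Let $W^l$ be the first candidate that minimizes $\psi_l^*$.

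Condition on $(Y^{\le l},h',U_{<l})$. This fixes $\psi_l^*$, and $X^l$ and the $L$ candidates are then i.i.d. Hence
$$
P\big(\psi_l^*(X^l)<\psi_l^*(W^l)\big)\le\frac1{L+1}.\tag{8}
$$

**Step 2: Comparing the scores.** For an array $z$ of blocks, put $\bar S(z)=\mathbb E_IS(z_I,Y)$, where only the set $I$ of Lemma 2 is averaged. For $i\in\mathcal I_l$, put $f_i=B(W_i,\cdot)-B(X_i,\cdot)$. Expanding (2) gives
$$
\bar S(W)-\bar S(X)=\sum_l\big[\psi_l(W^l)-\psi_l(X^l)\big]+R,\tag{9}
$$
where
$$
R=\sum_l\sum_{i\in\mathcal I_l}\Big[\sum_{i'\in\mathcal I_{>l}}\pi_{ii'}f_i(X_{i'})-\theta\pi_i\sum_{j\in\mathcal J_{>l}}f_i(Y_j)\Big].
$$

Fix $h'$, the seeds and the values of the $K$ blocks. Average $R$ over the $K!$ orderings of the blocks, recomputing $W$ for each ordering. For $i\in\mathcal I_l$, the function $f_i$ depends only on blocks in groups numbered at most $l$. Once these are fixed, its values at all later positions have the same average. By (6), their coefficients sum to zero.

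The average of $R$ is therefore zero, and some ordering has $R\le0$. This is a finite identity, so it requires no integrability of $k$. Both $\mathcal G$ and the law of the blocks are invariant under reordering. It follows that
$$
P(\mathcal G\cap\{R\le0\})\ge\beta/K!.
$$

By (8) and (9), with probability at least $\beta/(2K!)$, every $W^l$ is admissible and $\bar S(W)\le\bar S(X)$. The set $I$ has at most $2^K$ values. So for one fixed value, again denoted $I$, the event
$$
\mathcal E=\{\text{every }W^l\text{ is admissible, and }S(W_I,Y)\le S(X_I,Y)\}
$$
has probability at least $\beta'=\beta/(2^{K+1}K!)$.

**Step 3: Finding a competitor among the training sequences.** Write $I_l=I\cap\mathcal I_l$. The string $W_I$ is one of the $L^r$ strings obtained by choosing one candidate per group and restricting to $I$. Given $(h,h',Z)$, each of these strings has density
$$
\prod_l\frac{\bar p(Y^{\le l},w_{I_l})}{\bar p(Y^{\le l})}=p_{h'}(w)\prod_l2^{\Gamma(Y^{\le l},w_{I_l})-\Gamma(Y^{\le l})}.
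$$
By (4) and (7), this is at most $2^{nD_1}p_{h'}(w)$ for strings that come from admissible groups.

Let $\mathcal A=\{w:S(w,Y)\le S(X_I,Y)\}$ and $\Sigma=\sum_mp_m^{\otimes N}(\mathcal A)$. The set $\mathcal A$ does not depend on $h'$. Averaging over $h'$ gives
$$
P(\mathcal E\mid h,Z)\le L^r2^{-n(D-D_1)}\,\Sigma.
$$
Consequently $P(\Sigma\ge2)\ge\beta'-o(1)$.

Use $Y$ as the test sequence and $X_I$ as $\mathbf x_h$, and draw the other training sequences independently. This produces the law specified in Section II-A. When $\Sigma\ge2$, we have $\sum_{m\ne h}p_m^{\otimes N}(\mathcal A)\ge1$. Some wrong training sequence then lies in $\mathcal A$ with probability at least $1-e^{-1}$, in which case the test errs with probability at least $1/2$. Hence
$$
P_e\ge\tfrac12(1-e^{-1})\beta'-o(1),
$$
which contradicts $P_e\to0$. ∎

### B. Proof of Theorem 2

We first construct the kernel.

**Lemma 3.** *There is a continuous, translation-invariant, positive definite and characteristic kernel $k^\star:\mathbb R^2\to[0,1]$ with the following property. The vertices of any finite graph can be placed at distinct real points so that, for some $\gamma>0$, the kernel equals $\gamma$ on adjacent pairs and $0$ on distinct nonadjacent pairs.*

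*Proof.* List all finite graphs and place all their vertices at distinct powers of two. The positive differences of these integers are distinct. Put $\kappa(0)=1$, put $\kappa(\pm(z-z'))=\gamma_s$ for each edge $zz'$ of the $s$th graph, and put $\kappa=0$ at all other integers. Choose the $\gamma_s>0$ so that $\sum_{j\ne0}\kappa(j)\le1/2$.

Interpolate $\kappa$ linearly and set $k^\star(x,y)=\kappa(x-y)$. The Fourier transform
$$
\hat\kappa(\xi)=\Big(\sum_j\kappa(j)\cos j\xi\Big)\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2
$$
is integrable and positive almost everywhere, so $k^\star$ is positive definite. The squared MMD between $p$ and $q$ is $(2\pi)^{-1}\int|\hat p-\hat q|^2\hat\kappa$, which vanishes only for $p=q$. Thus $k^\star$ is characteristic. ∎

**The distributions.** For large $M$, set
$$
d=\lceil(\log M)^{1/4}\rceil,\qquad t=\Big\lfloor\frac{2d}{1+c}\Big\rfloor\le d,\qquad\log q=\Big\lceil\frac{2(1+d^{-1/4})\log M}{ct^2}\Big\rceil,
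$$
$$
\eta=2^{-d},\qquad\nu=\frac{F_0}{\log(q^d/\eta)}.
$$
Note that $\log q=\Theta(d^2)$. Implicit constants depend only on $c$ and $F_0$.

A *token* is a pair $(a,a')\in\mathbb F_q^d\times\mathbb F_q^d$. Tokens $(a,a')$ and $(b,b')$ *match* if $a^{\mathsf T}b'=b^{\mathsf T}a'$. Hypothesis $m$ is given by a symmetric $d\times d$ matrix $H_m$ over $\mathbb F_q$. A sample from $p_m$ is

- a blank, with probability $1-\nu$;
- a *regular* token $(a,H_ma)$ with $a$ uniform, with probability $\nu(1-\eta)$;
- a *stray* token, uniform over all tokens, with probability $\nu\eta$.

Each sample also carries an independent uniform tag in $[M^2]$. By symmetry of $H_m$, any two regular tokens of one hypothesis match. Likelihood ratios between hypotheses equal 1 on blanks and are at most $q^d/\eta$ on tokens. Therefore all pairwise divergences are at most $F_0$.

Form the graph on all tagged symbols in which matching tokens are adjacent and blanks are isolated. Place it in $\mathbb R$ by Lemma 3. For a set $I$ of token positions in a training sequence and a set $J$ of token positions in $\mathbf y$, define
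$$
G(I,J)=\#\{\text{matching pairs in }I\times J\}-\theta^{-1}\#\{\text{matching unordered pairs in }I\}.
$$
Let $G_m$ be this value when all tokens of $\mathbf x_m$ and $\mathbf y$ are used. Except with probability $O((n+N)^2/M)$, no pair of sequences $(\mathbf x_m,\mathbf y)$ contains a repeated tag. In that case $S(\mathbf x_m,\mathbf y)=-\gamma\theta G_m$, so the test maximizes $G_m$.

We start with $2M$ independent uniform symmetric matrices and later keep $M$ of them. All estimates below are uniform over
$$
n\in\mathcal N=\{n:\ t+d^{2/3}\le n\nu\le d\log d\}.
$$
This set has $O(d^5)$ elements. For fixed $0<D<cF_0/(1+c)$ and $M=\lceil2^{nD}\rceil$,
$$
\frac{n\nu}{t}\to\frac{cF_0}{(1+c)D}>1,
$$
so $n\in\mathcal N$ for all large $n$.

**The correct hypothesis.** Let $T$ and $T'$ count the tokens in $\mathbf y$ and $\mathbf x_h$. Let $\mathcal T$ be the event that

1. neither sequence contains a stray token;
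2. $|T-n\nu|\le d^{2/3}$ and $|T'-N\nu|\le d^{2/3}$;
3. any $t$ of the first components $b_1,\dots,b_T$ of the tokens in $\mathbf y$ are linearly independent.

Item 1 fails with probability at most $(n+N)\nu\eta\to0$. Item 2 holds with probability tending to one by Chebyshev's inequality. Since $t$ uniform vectors are dependent with probability at most $2/q$, item 3 then fails with probability at most $2^{O(d\log d)}/q\to0$. Thus $P(\mathcal T)\to1$, and this probability does not depend on $h$ or on the matrices.

On $\mathcal T$ we have $T\ge t$ and
$$
G_h=TT'-\theta^{-1}\binom{T'}2=\frac c2T^2\big(1+O(d^{-1/3})\big).
$$

**A wrong hypothesis.** Condition on $H_h$ and on an outcome of $\mathbf x_h$ and $\mathbf y$ in $\mathcal T$, and fix $m\ne h$. Choose $J$ as a uniform $t$-subset of the tokens of $\mathbf y$. Independently, form $I$ by keeping each token of $\mathbf x_m$ independently with probability $t/T$. The mean of $G(I,J)$ is $(t/T)^2G_m$. So if $G_m\ge G_h$, there are $I$ and $J$ with $|J|=t$ and
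$$
G(I,J)\ge\frac c2t^2\big(1-O(d^{-1/3})\big).\tag{10}
$$

Fix $J$. The matrix $E=H_m-H_h$ is uniform among symmetric matrices. Put
$$
s=\dim\big(\ker E\cap\mathrm{span}\{b_j:j\in J\}\big).
$$
A $t$-dimensional space has at most $4q^{i(t-i)}$ subspaces of dimension $i$. After a change of basis, $E$ vanishes on a given one exactly when its first $i$ columns are zero. This fixes $id-\binom i2$ independent entries. Therefore, for $0\le i\le t$,
$$
P(s=i)\le4q^{-i(d-t)-i^2/2}\le4q^{-ci^2/2},\tag{11}
$$
where we used $d-t\ge(c-1)t/2\ge(c-1)i/2$.

Now condition also on $H_m$. Let $\chi$ be the number of tokens in $J$ that match a given token of $\mathbf x_m$. Then
$$
q^\chi\le\sum_{J'\subseteq J}q^{|J'|}\,\mathbf 1\{\text{the token matches all of }J'\}.
$$
A stray token matches all of $J'$ with probability $q^{-|J'|}$, by linear independence. A regular token does so exactly when $a^{\mathsf T}Eb_j=0$ for all $j\in J'$, which has probability at most $q^{s-|J'|}$. Hence $\mathbb Eq^\chi$ is at most $2^t$ for a stray token and at most $2^tq^s$ for a regular one.

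If $I$ contains $\alpha$ regular tokens, it contains at least $\binom\alpha2$ matching pairs. Sum over all $I$ according to the numbers $\alpha$ and $\beta$ of regular and stray tokens. Using $\theta\le c$, $2^t\le q$ and $\eta2^t\le1$, we obtain
$$
\begin{aligned}
\mathbb E\Big[\sum_Iq^{G(I,J)}\,\Big|\,H_m\Big]
&\le\sum_{\alpha,\beta\ge0}\frac{(N\nu)^\alpha}{\alpha!}\,\frac{(N\nu\eta2^t)^\beta}{\beta!}\,q^{\alpha(s+1)-\binom\alpha2/c}\\
&\le e^{2N\nu}q^{c(s+2)^2/2}.
\end{aligned}
$$
The last step uses $\alpha(s+2)-\alpha^2/(2c)\le c(s+2)^2/2$.

When we average over $H_m$, the term $cs^2/2$ in the exponent cancels against (11). There are at most $2^T$ sets $J$, so
$$
\mathbb E\sum_{I,J}q^{G(I,J)}\le2^Te^{2N\nu}\cdot4(t+1)q^{2c(t+1)}=q^{O(d)}.
$$
By (10) and Markov's inequality, for large $M$,
$$
P(\mathcal T,\ G_m\ge G_h)\le q^{-\frac c2t^2(1-O(d^{-1/3}))}\le M^{-1-d^{-1/4}/2}.
$$

**Expurgation.** For fixed matrices, let $e_h$ be the sum over $n\in\mathcal N$ of the probability, given $h$, that $\mathcal T$ occurs and $G_m\ge G_h$ for some $m\ne h$. Its mean over the matrices is $O(d^5M^{-d^{-1/4}/2})$, which tends to zero.

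Fix matrices for which the average of $e_h$ over $h$ is at most this mean, and keep the $M$ hypotheses with the smallest $e_h$. Each has $e_h$ at most twice the mean, and removing competitors cannot increase $e_h$. The resulting distributions do not depend on $n$ or $D$, and they satisfy $P_{\max}\to0$ for every $D$ in the stated range. ∎

**Remark 1.** Let $A$ be the adjacency matrix of the graph above, and let $V$ be its number of vertices. There are unit vectors in $\mathbb R^V$ with Gram matrix $\mathrm{Id}+A/V$. On distinct vertices, the kernel $\exp(-\|x-y\|^2/2)$ is then an increasing affine function of $A$. Adding a constant to the kernel does not change (1), so the proof also applies to the Gaussian kernel on $\mathbb R^V$.

### C. Proof of Theorem 3

Write $\|p-q\|$ for the KS distance and $\hat p_{\mathbf x}$ for the empirical law of $\mathbf x$. Put $\alpha_m=1-\max_ap_m(\{a\})$. We use three facts.

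First, the empirical law $\hat p$ of $\ell$ samples from $p_m$ satisfies
$$
\mathbb E\|\hat p-p_m\|^2\le16\alpha_m/\ell.\tag{12}
$$
Indeed, the distribution function of $p_m$ takes values in $[0,\alpha]\cup[1-\alpha,1]$, where $\alpha=\min(\alpha_m,1/2)$. If $U$ is the empirical distribution function of $\ell$ uniform variables, then $(U(s)-s)/(1-s)$ is a martingale. Doob's inequality gives $\mathbb E\sup_{s\le\alpha}(U(s)-s)^2\le8\alpha/\ell$. Symmetry and the quantile transform give (12).

Second, some half-line has $p_m$-probability in $[\alpha_m/2,1/2]$. This is because the two open half-lines at a median each have probability at most $1/2$, and together have probability at least $\alpha_m$.

Third, $|p(\{a\})-q(\{a\})|\le2\|p-q\|$ for every $a$.

Fix $A\ge1$ and put $\sigma_h=\sqrt{\alpha_h/n}$. Call $h$ *crowded* if $\|p_m-p_h\|\le A\sigma_h$ for some $m\ne h$. We claim that, for large $n$, the error probability given a crowded $h$ is at least a positive constant depending only on $A$ and $c$. Let $B\ge4A^2$ be a constant chosen below.

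*Case 1: $n\alpha_h\ge B$.* The third fact gives $\alpha_m\le2\alpha_h$. By (12), there is $C=C(c)$ such that, with probability at least $1/2$,
$$
2\|\hat p_{\mathbf y}-p_h\|+\|\hat p_{\mathbf x_m}-p_m\|\le C\sigma_h.
$$
The number of samples of $\mathbf x_h$ in the half-line from the second fact is binomial, with variance at least $N\alpha_h/4\ge cB/4$. For $B$ large enough, the Berry–Esseen theorem shows that
$$
\|\hat p_{\mathbf x_h}-p_h\|>(A+C)\sigma_h
$$
with probability bounded below in terms of $A$ and $c$. The two events are independent. When both occur, the triangle inequality shows that $\mathbf x_m$ is strictly closer to $\mathbf y$ than $\mathbf x_h$ is.

*Case 2: $n\alpha_h<B$.* Both $p_h$ and $p_m$ put mass at least $1-(B+2A\sqrt B)/n$ on the same point. With probability bounded away from zero, all samples of $\mathbf y$, $\mathbf x_h$ and $\mathbf x_m$ equal this point. The test then errs with probability at least $1/2$. This proves the claim.

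Now suppose $P_e\to0$ at rate $D$. By the claim, the fraction of crowded indices tends to zero. Consider the estimator that knows the distributions, takes $\ell=\lceil128n/A^2\rceil$ samples, and returns the distribution nearest to their empirical law $\hat p$.

If $h$ is not crowded, this estimator is correct whenever $\|\hat p-p_h\|\le A\sigma_h/2$. By (12), that event has probability at least $1/2$. So (3) gives
$$
\big(\tfrac12-o(1)\big)nD\le\ell F_M+1,
$$
and hence $D\le256F/A^2$. Since $A$ is arbitrary, no $D>0$ is achievable. ∎

### D. Proof of Theorem 4

Let $d=\lceil\sqrt{\log M}\rceil$, and let $q$ be the least power of two with $q\ge d^22^d$. Then $q^d\ge d^{2d}M$. Choose any distinct polynomials $f_1,\dots,f_M$ of degree less than $d$ over $\mathbb F_q$. Put $\eta=d^{-2}$ and $\nu=F_0/\log(q/\eta)\sim F_0/d$.

A sample from $p_m$ is

- a blank, with probability $1-\nu$;
- a regular token $(a,f_m(a))$ with $a$ uniform, with probability $\nu(1-\eta)$;
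- a stray token, uniform on $\mathbb F_q^2$, with probability $\nu\eta$.

Identify these symbols with distinct real numbers. Likelihood ratios equal 1 on the blank and are at most $q/\eta$ on tokens, so all pairwise divergences are at most $F_0$.

The test interpolates a polynomial $f$ of degree less than $d$ through the first $d$ tokens of $\mathbf y$. It returns an index whose training sequence has at least $d$ tokens on the graph of $f$. If either step is impossible, it returns 1.

Fix $0<D<F_0$. Then $n\nu\sim dF_0/D$, and $N\ge n$. With probability tending to one, uniformly in $h$, each of $\mathbf y$ and $\mathbf x_h$ has at least $d$ tokens, no stray token and no repeated first coordinate. In that case $f=f_h$ and the index $h$ qualifies.

For $m\ne h$, the polynomials $f_m$ and $f_h$ agree at fewer than $d$ points. A sample from $p_m$ therefore lies on the graph of $f_h$ with probability at most $\nu d/q$. The probability that some wrong training sequence has $d$ such samples is at most
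$$
M\binom Nd\Big(\frac{\nu d}{q}\Big)^d\le M\Big(\frac{eN\nu}{q}\Big)^d\le\Big(\frac{eN\nu}{d^2}\Big)^d\to0.
$$
Hence $P_{\max}\to0$, and $F_0\le\bar D\le F\le F_0$. ∎
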